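\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\old}{\mathrm{old}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}[section]

\title{Capped GRPO: A Short and Unified Convergence Proof\\ for Trajectory- and Token-Level Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Trajectory-level Importance-Corrected GRPO (TIC-GRPO) and its token-level counterpart GRPO$_2$ update a language model using capped importance ratios and group-centered rewards. Pang, Luo, and Jin proved stationarity bounds for both methods under Lipschitz scores and bounded rewards. We give a short, self-contained proof of their theorem, with the same hypotheses, step-size interval, and constants. One inequality relating the policy at three collinear parameters bounds the Fisher information, the smoothness of the objective, and the bias of the cap, without second derivatives. A centering identity handles the empirical baseline, and a single summation covers all inner iterates. The argument treats both methods at once and yields a sharper bound. For horizon $T$ and $K$ inner updates, the sampling term improves by $\sqrt K$ for TIC-GRPO and by $\sqrt{KT}$ for GRPO$_2$, so both guarantees become linear in $T$.
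\end{abstract}

\section{Introduction}

Reinforcement learning for language models often takes several gradient steps before refreshing the policy that generates its data. Proximal Policy Optimization (PPO) \citep{schulman2017} corrects for this lag with clipped importance ratios. Group Relative Policy Optimization (GRPO) \citep{shao2024} keeps these ratios and uses the mean reward of a response group as its baseline.

\citet{pang2025} study two variants that cap the ratio from above. TIC-GRPO caps one ratio per response, while GRPO$_2$ caps one per token. Their main theorem (Theorem~5.1, stated in full as Theorem~C.1) bounds the average squared gradient norm over $N-1$ blocks of $K$ updates. With $B$ prompts, groups of size $|G|$, and horizon $T$, the TIC-GRPO bound has order $T/N+T\sqrt{(B^{-1}+|G|^{-1})/N}$. For GRPO$_2$, the second term is larger by $\sqrt T$. The proof differentiates scores and capped ratios almost everywhere, derives matrix moment bounds for each method, and counts overlapping response pairs. It then proves stationarity at the refresh points and transfers it to the inner iterates.

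We replace these steps by a more direct argument. Its starting point is that a family of distributions $q_\theta$ with $\ell$-Lipschitz score satisfies the pointwise \emph{reflection inequality}
\begin{equation}
\label{eq:reflection}
 \frac{q_\theta^2}{q_{\theta_\old}}\leq e^{\ell\|\theta-\theta_\old\|^2}\,q_{2\theta-\theta_\old}.
\end{equation}
The last factor sums to one, which bounds the variance of the importance ratio. It follows that the bias of either update is at most proportional to $\|\theta-\theta_\old\|$. Its variance exceeds a term linear in $T$ by at most a multiple of $\|\theta-\theta_\old\|^2$. The ordinary one-step ascent inequality absorbs both errors.

\paragraph{Contributions.}
We prove the full convergence theorem of \citet{pang2025} in four short steps: one lemma about finite distributions, its application to a response, a batch estimate, and a summation. No result of that paper is assumed. The external facts used are the quadratic Taylor bound for a function with Lipschitz gradient, the entropy bound on a finite set, and elementary probability. The proof gives one bound for both methods (Theorem~\ref{thm:main}), which is at most each of the earlier bounds, term by term. Corollary~\ref{cor:source} recovers the original statement with its constants and step choices.

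\paragraph{Related work.}
The closest work is \citet{pang2025}. From it we take the plan of bounding the bias by the parameter displacement, the inequality $\min\{\rho,c_+\}^2\leq c_+\rho$, the entropy and martingale bounds on the squared score, and the split of the batch variance into prompt and response parts. \citet[Appendix~G]{he2026} analyze TIC-GRPO in an asynchronous setting. They separate the raw importance-sampling estimator from the part discarded by the cap, bound the resulting bias by trajectory divergences, and apply a parameter-drift argument. Our proof also controls the bias through a divergence, using a single estimate for capped and uncapped ratios at either level. For PPO, \citet{jin2024} prove stationary-point convergence, and \citet{doering2026} bound the surrogate bias linearly in the displacement when scores are bounded. \citet{zhou2026} analyze the GRPO gradient as a U-statistic.

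The remaining ideas have classical sources. The reflected parameter $2\theta-\theta_\old$ appears in the closed formula for the $\chi^2$ divergence within an exponential family \citep{nielsen2014}. Inequality~\eqref{eq:reflection} is its counterpart for Lipschitz scores, and we claim no priority for it. The final summation adapts the standard analysis of biased and delayed stochastic gradients \citep{lian2015,stich2019,ajalloeian2020}. In particular, retaining the squared mean update to pay for staleness follows \citet{lian2015}.

\section{Preliminaries and the capped updates}
\label{sec:prelim}

\subsection{Responses and objective}

We use the model of \citet{pang2025}. A prompt $c$ has law $p$. A response has at most $T$ tokens from a finite vocabulary $\mathcal V$, counting any termination token. Shorter responses are padded to length $T$ by transitions of probability one. The state $s_t$ consists of the prompt and the first $t$ positions. For $\theta\in\mathbb R^l$, the token and trajectory scores are
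\[
 g_t^\theta=\nabla\log\Pro_\theta(s_t\mid s_{t-1}),\qquad G_T^\theta=\sum_{t=1}^Tg_t^\theta .
\]
Neither $p$ nor the reward $r$ depends on $\theta$. The objective is $J=\E_{c\sim p}J_c$, where $J_c(\theta)=\E_\theta[r(s_T)\mid c]$. We abbreviate $\E_{\theta_\old}$ to $\E_\old$, and write $\Var X=\E\|X-\E X\|^2$ for a random vector $X$.

\subsection{A common form for TIC-GRPO and \texorpdfstring{GRPO$_2$}{GRPO2}}

Fix a cap $c_+\in[1,\infty)$ and a partition $\mathcal I$ of $\{1,\ldots,T\}$ into intervals, called \emph{segments}. Given current and old parameters $\theta,\theta_\old$, the \emph{feature} of a response is
\begin{equation}
\label{eq:feature}
 F=\sum_{I\in\mathcal I}\min\{\rho_I,c_+\}\,g_I^\theta,
 \qquad
 \rho_I=\prod_{t\in I}\frac{\Pro_\theta(s_t\mid s_{t-1})}{\Pro_{\theta_\old}(s_t\mid s_{t-1})},
 \qquad
 g_I^\theta=\sum_{t\in I}g_t^\theta .
\end{equation}
A batch has $B$ groups of $|G|$ responses. Let $r_{b,i}$ and $F_{b,i}$ be the reward and feature of response $i$ in group $b$, and let $\bar r_b$ be the group's mean reward. The update direction is
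\begin{equation}
\label{eq:update}
 \widehat G(\theta,\theta_\old)=\frac1{TB}\sum_{b=1}^BY_b,
 \qquad
 Y_b=\frac1{|G|}\sum_{i=1}^{|G|}(r_{b,i}-\bar r_b)F_{b,i}.
\end{equation}
One segment of length $T$ gives TIC-GRPO, and $T$ singletons give GRPO$_2$. From a fixed $\theta_{1,0}$, the iterates are
\[
 \theta_{n,k+1}=\theta_{n,k}+\eta\,\widehat G(\theta_{n,k},\theta_{n,0})\quad(0\leq k<K),
 \qquad \theta_{n+1,0}=\theta_{n,K}.
\]

\subsection{Assumptions and sampling protocol}

The hypotheses are those of \citet[Section~4]{pang2025}.

\begin{assumpt}[\textbf{Score regularity}]
\label{as:score}
For some $L>0$ and every supported transition, $\theta\mapsto g_t^\theta$ is $L$-Lipschitz on $\mathbb R^l$.
\end{assumpt}

\begin{assumpt}[\textbf{Rewards and support}]
\label{as:reward}
For some $R>0$, $|r|\leq R$. The support of each next-token law does not depend on $\theta$.
\end{assumpt}

\begin{assumpt}[\textbf{Fresh batches}]
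\label{as:sampling}
Let $\mathscr F_{n,k}$ be generated by $\theta_{1,0},\ldots,\theta_{n,0}$ and $\theta_{n,1},\ldots,\theta_{n,k}$. Given $\mathscr F_{n,k}$, the prompts $c_1,\ldots,c_B$ of update $(n,k)$ are independent with law $p$. Given also these prompts, the responses in group $b$ are independent with law $\Pro_{\theta_{n,0}}(\cdot\mid c_b)$. Different groups may be dependent.
\end{assumpt}

Throughout, $N,|G|,|\mathcal V|\geq2$ and $K,B\geq1$. We write
\begin{gather*}
 \alpha=1-\frac1{|G|}\geq\frac12,\qquad
 S=\frac1B+\frac{32c_+\log|\mathcal V|}{|G|},\qquad
 \beta=3RLT,\\
 \Delta=\sup_\theta J(\theta)-J(\theta_{1,0})\leq2R,\qquad
 \Psi=\frac1{(N-1)K}\sum_{n=1}^{N-1}\sum_{k=0}^{K-1}\E\|\nabla J(\theta_{n,k})\|^2 .
\end{gather*}

\section{Bias and variance analysis}
\label{sec:bias-variance}

The convergence argument uses two properties of the update. Both are expressed through the distance to the old parameter.

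\begin{proposition}[Bias and variance, informal]
\label{prop:informal}
Under Assumptions~\ref{as:score}--\ref{as:sampling}, let $d=\|\theta-\theta_\old\|$. For every partition $\mathcal I$, the rescaled direction $(T/\alpha)\widehat G(\theta,\theta_\old)$ estimates $\nabla J(\theta)$ with bias $\mathcal O(\beta d)$ and variance $\mathcal O(R^2LTS+\beta^2d^2)$. The implied constants are absolute.
\end{proposition}
The explicit version is Proposition~\ref{prop:batch} in Appendix~\ref{app:convergence}.

The term $\beta^2d^2$ allows one argument to cover both methods. Under the old policy, the capped segment scores sum to a martingale plus a drift of size $\mathcal O(LTd)$. The estimate that bounds the bias also bounds this drift. The variance lower bound for GRPO$_2$ in \citet[Proposition~F.1]{pang2025} is consistent with Proposition~\ref{prop:informal}: that example fixes $d>0$ independently of $T$, so $\beta^2d^2$ has order $T^2$.

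\section{Convergence guarantees}
\label{sec:convergence}

\subsection{One rate for both methods}

\begin{theorem}[Convergence of capped updates, informal]
\label{thm:informal}
Under Assumptions~\ref{as:score}--\ref{as:sampling}, with fixed $R,L,c_+,|\mathcal V|$ and one common constant step size, both TIC-GRPO and GRPO$_2$ satisfy
\[
 \Psi\leq\mathcal O\!\left(\frac T{N-1}\right)
 +\mathcal O\!\left(T\sqrt{\frac{B^{-1}+|G|^{-1}}{K(N-1)}}\right).
\]
The implied constants do not depend on $T,N,K,B$, or $|G|$.
\end{theorem}
Appendix~\ref{app:convergence} states the explicit bound as Theorem~\ref{thm:main} and deduces the theorem of \citet{pang2025} as Corollary~\ref{cor:source}.

The factor $\sqrt T$ between the two earlier upper bounds therefore disappears. This conclusion concerns fresh batches and steps of order at most $1/(RLK)$. It does not compare the methods under larger steps or sample reuse. The separate result of \citet{pang2025} for original GRPO with per-response normalization is outside our scope.

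\subsection{Comparison with the original proof}

Table~\ref{tab:comparison} lists the steps that are replaced. Appendices~\ref{app:scores} and~\ref{app:convergence} contain the whole new proof, including the ingredients retained from the original.

\begin{table}[ht]
\centering
\caption{The proof of \citet[Appendices~B and~C]{pang2025} and the present proof.}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.53\linewidth}p{0.42\linewidth}@{}}
\toprule
Original step & Replacement\\
\midrule
Separate almost-everywhere differentiations for the Fisher bound, the smoothness of $J$, and the two mean updates
& The reflection inequality, summed over a finite set (Lemma~\ref{lem:reflection})\\ \addlinespace
Operator-norm and trace bounds for each capped feature
& One scalar second moment (Lemma~\ref{lem:response})\\ \addlinespace
Pair representation of the baseline and a count of intersecting pairs
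& The centering identity~\eqref{eq:centering}\\ \addlinespace
A closed moment recursion, block ascent at refresh points, and transfer to inner iterates
& One sum of the one-step inequality~\eqref{eq:one-step}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

TIC-GRPO and GRPO$_2$ are stochastic gradient methods whose off-policy errors are controlled by the distance to the last refresh point. The reflection inequality establishes this using only first derivatives, and the one-step ascent inequality absorbs the errors. This proves the theorem of \citet{pang2025} and gives both methods the same sharper guarantee.

\appendix

\section{Reflection and score estimates}
\label{app:scores}

In this appendix, $\theta$ and $\theta_\old$ are arbitrary, $d=\|\theta-\theta_\old\|$, and $u$ is any unit vector.

\begin{lemma}[Finite families]
\label{lem:reflection}
Let $q_\theta$, $\theta\in\mathbb R^l$, be positive probability mass functions on a finite set $\mathcal X$. Suppose that the score $g^\theta=\nabla\log q_\theta$ is $\ell$-Lipschitz in $\theta$ at every point of $\mathcal X$, where $\ell>0$. Put $\rho=q_\theta/q_{\theta_\old}$ and $\rho^+=\min\{\rho,\kappa\}$, with $1\leq\kappa\leq\infty$. Then $\E_\theta g^\theta=0$ and
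\begin{align}
 \E_\theta\|g^\theta\|^2&\leq2\ell\log|\mathcal X|,\label{eq:entropy}\\
 \E_\theta\langle u,g^\theta\rangle^2&\leq\ell,\label{eq:fisher}\\
 \E_\old\bigl|\langle u,\rho^+g^\theta-g^{\theta_\old}\rangle\bigr|&\leq3\ell d.\label{eq:stability}
\end{align}
\end{lemma}

\begin{proof}
The score has mean zero because $q_\theta$ sums to one. The Lipschitz condition gives, at every point of $\mathcal X$ and for every $v\in\mathbb R^l$,
\begin{equation}
\label{eq:taylor}
 \log q_{\theta+v}\geq\log q_\theta+\langle g^\theta,v\rangle-\tfrac\ell2\|v\|^2 .
\end{equation}
The left side is nonpositive, so $v=g^\theta/\ell$ yields $\|g^\theta\|^2\leq-2\ell\log q_\theta$. Entropy is at most $\log|\mathcal X|$, which proves~\eqref{eq:entropy}.

Adding~\eqref{eq:taylor} for $v=\pm(\theta-\theta_\old)$ and exponentiating gives~\eqref{eq:reflection}. Summing~\eqref{eq:reflection} over $\mathcal X$ gives
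\begin{equation}
\label{eq:chi}
 \E_\old(\rho-1)^2=\E_\old\rho^2-1\leq e^{\ell d^2}-1 .
\end{equation}
Take $\theta=\theta_\old+du$, divide by $d^2$, and let $d\to0$. Since $(\rho-1)/d\to\langle u,g^{\theta_\old}\rangle$, this proves~\eqref{eq:fisher} at the arbitrary parameter $\theta_\old$.

For~\eqref{eq:stability}, note that $0\leq\rho^+\leq\rho$ and $|\rho^+-1|\leq|\rho-1|$. If $\ell d^2>1$, the left side is at most $\E_\theta|\langle u,g^\theta\rangle|+\E_\old|\langle u,g^{\theta_\old}\rangle|\leq2\sqrt\ell\leq2\ell d$. Otherwise $e^{\ell d^2}-1\leq2\ell d^2$, and we write
\[
 \rho^+g^\theta-g^{\theta_\old}=\rho^+(g^\theta-g^{\theta_\old})+(\rho^+-1)g^{\theta_\old}.
\]
The first term contributes at most $\ell d$, as $\E_\old\rho^+\leq1$. By Cauchy--Schwarz, \eqref{eq:chi}, and~\eqref{eq:fisher}, the second contributes at most $\sqrt2\,\ell d$.
\end{proof}

\begin{lemma}[One response]
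\label{lem:response}
Under Assumptions~\ref{as:score} and~\ref{as:reward}, the gradients $\nabla J_c$ and $\nabla J$ are $\beta$-Lipschitz and have norm at most $R\sqrt{LT}$. Given any prompt, the feature~\eqref{eq:feature} satisfies
\begin{align}
 \E_\old\bigl|\langle u,F-G_T^{\theta_\old}\rangle\bigr|&\leq3LTd,\label{eq:feature-first}\\
 \E_\old\|F\|^2&\leq4c_+LT\log|\mathcal V|+2(3LTd)^2.\label{eq:feature-second}
\end{align}
\end{lemma}

\begin{proof}
Given the prefix before an interval $I$, the law of the tokens in $I$ satisfies Lemma~\ref{lem:reflection} with ratio $\rho_I$, score $g_I^\theta$, and $\ell=L|I|$. After termination this law is a point mass.

First take the whole response. Given $c$,
\[
 \nabla J_c(\theta)=\E_\theta[rG_T^\theta]=\E_\old[r\rho_{\{1,\ldots,T\}}G_T^\theta].
\]
Thus~\eqref{eq:fisher} gives the norm bound, and~\eqref{eq:stability} with $\kappa=\infty$ gives the Lipschitz bound. By dominated convergence, $\nabla J=\E_{c\sim p}\nabla J_c$ inherits both.

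Now let $X_I=\min\{\rho_I,c_+\}g_I^\theta$ for $I\in\mathcal I$, and let $\E_I$ be the old-policy expectation given the prefix before $I$. Summing~\eqref{eq:stability} over segments, with $\kappa=c_+$, proves~\eqref{eq:feature-first}. Since $\E_Ig_I^{\theta_\old}=0$, \eqref{eq:stability} also gives $\|\E_IX_I\|\leq3L|I|d$. Next, $\min\{\rho_I,c_+\}^2\leq c_+\rho_I$, and the factor $\rho_I$ converts the old law of the segment into the current one. Under that law the token scores are martingale differences, so~\eqref{eq:entropy}, applied to each token, yields
\[
 \E_I\|X_I\|^2\leq c_+\E_I\bigl[\rho_I\|g_I^\theta\|^2\bigr]\leq2c_+L|I|\log|\mathcal V|.
\]
In $F=\sum_I(X_I-\E_IX_I)+\sum_I\E_IX_I$, the first sum consists of martingale differences, so its second moment is at most $2c_+LT\log|\mathcal V|$. The second sum has norm at most $3LTd$. This proves~\eqref{eq:feature-second}.
\end{proof}

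\section{Centered groups and one-step ascent}
\label{app:convergence}

\begin{theorem}[Convergence of capped updates]
\label{thm:main}
Under Assumptions~\ref{as:score}--\ref{as:sampling}, for every partition $\mathcal I$ and every $0<\eta\leq(72\alpha RLK)^{-1}$,
\begin{equation}
\label{eq:main}
 \Psi\leq\frac{2T\Delta}{\alpha\eta K(N-1)}+12\alpha R^3L^2TS\eta .
\end{equation}
The step $\eta=(\alpha RL)^{-1}\min\{(72K)^{-1},(3SK(N-1))^{-1/2}\}$ gives
\begin{equation}
\label{eq:main-rate}
 \Psi\leq\frac{288R^2LT}{N-1}+14R^2LT\sqrt{\frac S{K(N-1)}} .
\end{equation}
\end{theorem}

\begin{corollary}[{\citealp[Theorem~C.1]{pang2025}}]
\label{cor:source}
Let $W=\alpha^2c_+(B^{-1}+32\log|\mathcal V|/|G|)$ for TIC-GRPO, and let $W$ be $T$ times this quantity for GRPO$_2$. Under Assumptions~\ref{as:score}--\ref{as:sampling}, for $0<\eta\leq(128RLK)^{-1}$, each method satisfies
\begin{equation}
\label{eq:source}
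 \Psi\leq\frac{24T\Delta}{\eta K(N-1)}+R^2LTW\bigl[48RLK\eta+392R^2L^2K(K-1)\eta^2\bigr].
\end{equation}
If $\Delta>0$, the step minimizing the right side over this interval gives
\begin{equation}
\label{eq:source-rate}
 \Psi\leq\frac{6144R^2LT}{N-1}+102R^2LT\sqrt{\frac W{N-1}} .
\end{equation}
For every $\Delta\geq0$, so does $\eta_0=(RLK)^{-1}\min\bigl\{1/128,\sqrt{48/(52W(N-1))}\bigr\}$.
\end{corollary}

\subsection{Bias and variance of a batch}

\begin{proposition}[Bias and variance]
\label{prop:batch}
Fix $\theta,\theta_\old$ at distance $d$, and draw a batch from the old policy as in Assumption~\ref{as:sampling}. Put $H=(T/\alpha)\widehat G(\theta,\theta_\old)$ and $\sigma^2=2R^2LTS$. Under Assumptions~\ref{as:score} and~\ref{as:reward},
\[
 \|\E H-\nabla J(\theta)\|\leq3\beta d,\qquad \Var H\leq\sigma^2+24\beta^2d^2 .
\]
\end{proposition}

\begin{proof}
Condition on the prompts and consider one group, with prompt $c$. Let $f_i=F_i-\E_\old F$, and let a bar denote an average over the group. The advantages $r_i-\bar r$ sum to zero, so
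\begin{equation}
\label{eq:centering}
 Y=\overline{rf}-\bar r\,\bar f .
\end{equation}
Set $m_c=\E[r_1f_1]$. Independence gives $\E[\bar r\bar f]=m_c/|G|$, whence $\E Y=\alpha m_c$. Since $|r_i|$ and $|\bar r|$ are at most $R$,
\[
 \Var Y\leq\E\|Y-m_c\|^2\leq2\Var\overline{rf}+2R^2\,\E\|\bar f\|^2\leq\frac{4R^2}{|G|}\,\E_\old\|F\|^2 .
\]
The old score has mean zero, so
\[
 m_c-\nabla J_c(\theta_\old)=\E_\old\bigl[(r-J_c(\theta_\old))(F-G_T^{\theta_\old})\bigr].
\]
By~\eqref{eq:feature-first}, this vector has norm at most $2\beta d$. Lemma~\ref{lem:response} then gives $\|m_c-\nabla J_c(\theta)\|\leq3\beta d$ and $\|m_c\|^2\leq2R^2LT+8\beta^2d^2$.

Given the prompts, $H=B^{-1}\sum_bY_b/\alpha$ has mean $B^{-1}\sum_bm_{c_b}$, which proves the bias bound. By convexity, its conditional variance is at most the average conditional variance of the $Y_b/\alpha$, whatever the dependence between groups. The prompts are independent and $\alpha\geq1/2$, so the law of total variance and~\eqref{eq:feature-second} give
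\[
 \Var H\leq\frac{2R^2LT+8\beta^2d^2}B+\frac{16}{|G|}\bigl(4c_+R^2LT\log|\mathcal V|+2\beta^2d^2\bigr)
 \leq\sigma^2+24\beta^2d^2. \qedhere
\]
\end{proof}

\subsection{Summing the one-step inequality}

\begin{proof}[Proof of~\eqref{eq:main}]
Put $\gamma=\alpha\eta/T$ and $x=\beta\gamma=3\alpha RL\eta$, so that $Kx\leq1/24$. Fix a block $n$, and write $\theta_k=\theta_{n,k}$ and $d_k=\|\theta_k-\theta_0\|$. The update is $\theta_{k+1}=\theta_k+\gamma(h_k+e_k)$, where $h_k$ is the mean of the rescaled direction $H$ given $\mathscr F_{n,k}$ and the $e_k$ are martingale differences. Both are square integrable, by Proposition~\ref{prop:batch}, the bound on $\nabla J$, and induction on $k$. Let $w_k=\E[K\|h_k\|^2+\|e_k\|^2]$. Cauchy--Schwarz for the $h_j$ and orthogonality of the $e_j$ give
\begin{equation}
\label{eq:drift}
 \E d_k^2=\gamma^2\,\E\Bigl\|\sum_{j<k}h_j+\sum_{j<k}e_j\Bigr\|^2\leq2\gamma^2\sum_{j<K}w_j .
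\end{equation}
Since $\nabla J$ is $\beta$-Lipschitz,
\begin{align}
 &\frac2\gamma\,\E[J(\theta_{k+1})-J(\theta_k)]
 \geq\E\bigl[2\langle\nabla J(\theta_k),h_k\rangle-x\|h_k\|^2-x\|e_k\|^2\bigr]\notag\\
 &\qquad=\E\bigl[\|\nabla J(\theta_k)\|^2+(1-x)\|h_k\|^2+x\|e_k\|^2
      -\|h_k-\nabla J(\theta_k)\|^2-2x\|e_k\|^2\bigr]\notag\\
 &\qquad\geq\E\|\nabla J(\theta_k)\|^2+xw_k-11\beta^2\,\E d_k^2-2x\sigma^2 .
 \label{eq:one-step}
\end{align}
The last line uses Proposition~\ref{prop:batch}, together with $1-x\geq Kx$ and $9+48x\leq11$. By~\eqref{eq:drift},
\[
 11\beta^2\sum_{k<K}\E d_k^2\leq22Kx^2\sum_{k<K}w_k\leq x\sum_{k<K}w_k .
\]
Hence the two middle terms in~\eqref{eq:one-step} have a nonnegative sum over each block. Summing over all $(N-1)K$ updates and telescoping $J$ gives
\[
 \Psi\leq\frac{2\Delta}{\gamma K(N-1)}+2x\sigma^2,
\]
which is~\eqref{eq:main}.
\end{proof}

\subsection{Step sizes and the original constants}

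Both rates follow from the elementary bound, valid for $a,b,z_{\max}>0$,
\begin{equation}
\label{eq:balance}
 \frac az+bz\leq\frac a{z_{\max}}+2\sqrt{ab}
 \qquad\text{at }z=\min\bigl\{z_{\max},\sqrt{a/b}\bigr\}.
\end{equation}

\begin{proof}[Proof of~\eqref{eq:main-rate}]
Put $z=\alpha RL\eta$. As $\Delta\leq2R$, the right side of~\eqref{eq:main} is at most $R^2LT(a/z+bz)$, with $a=4/(K(N-1))$ and $b=12S$. Apply~\eqref{eq:balance} with $z_{\max}=1/(72K)$, and use $2\sqrt{48}<14$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The step-size interval lies inside that of Theorem~\ref{thm:main}. From $\alpha\geq1/2$ and $c_+,T\geq1$ we get $2/\alpha\leq4$ and $\alpha S\leq2W$. Thus~\eqref{eq:main} implies~\eqref{eq:source} term by term.

Put $z=RLK\eta\leq1/128$. The bracket in~\eqref{eq:source} is at most $48z+392z^2\leq52z$. The right side of~\eqref{eq:source} is therefore at most $R^2LT(a/z+bz)$, with $a=48/(N-1)$ and $b=52W$. By~\eqref{eq:balance} with $z_{\max}=1/128$, and since $2\sqrt{48\cdot52}<102$, its value at $\eta_0$ is at most the right side of~\eqref{eq:source-rate}. When $\Delta>0$, its value at the minimizing step is no larger.
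\end{proof}

\section*{AI use statement}
An AI system produced the proofs and the text of this paper. The proofs have not been checked by a proof assistant.

\section*{Reproducibility statement}
The paper reports no experiments. All hypotheses appear in Section~\ref{sec:prelim}, and all proofs appear in Appendices~\ref{app:scores} and~\ref{app:convergence}.

\end{document}
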